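# A SHORT PROOF OF THE ITERATION BOUNDS FOR A PRIMAL-DUAL INTERIOR-POINT ALGORITHM WITH A DOUBLE-EXPONENTIAL KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the complexity theorem of Cho, Cho and Lee for their interior-point algorithm for linear optimization. As in their analysis, we assume a strictly feasible starting point near the central path and a threshold $\tau\ge1$, and we use the default step size. The proof covers all kernel parameters $p,q\ge1$, needs only two derivatives of the kernel function, and gives a smaller explicit bound on the work per barrier update. For suitable parameters it yields the bounds $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ for large updates and $\mathcal O(\sqrt n\log(n/\epsilon))$ for small updates.

2020 *Mathematics subject classification*: primary 90C05; secondary 90C51.

*Keywords and phrases*: linear optimization, interior-point method, kernel function, default step size, iteration bound.

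## 1. Introduction

We consider the linear optimization (LO) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\}\tag{1.1}$$

and its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1.2}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$, $b\in\mathbf R^m$ and $c\in\mathbf R^n$.

Peng *et al.* [6, 7] replaced the logarithmic barrier by self-regular functions and obtained large-update interior-point methods (IPMs) that need $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ iterations. Bai *et al.* [2] simplified the analysis into a general scheme, based on differential inequalities for the kernel function and on estimates of two inverse functions. Amini and Peyghami [1] gave a simplified analysis for another family of kernel functions, and Lesaja and Roos [4] extended the general scheme to complementarity problems. Cho *et al.* [3] introduced a kernel function with a double-exponential barrier term and proved explicit large-update and small-update bounds for it [3, Theorem 4.13]. Their proof follows the scheme of [2] and is the simplest earlier proof known to us. It passes through nineteen auxiliary results, nine of which are taken from [2, 6, 7] without proof.

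We prove their theorem from four elementary lemmas, for the same algorithm, step size and range of $p,q,\theta,\tau$. The constants we obtain are smaller. (The printed bound in [3] has a misplaced ceiling if the last inner loop is counted. Theorem 4.3 covers both ways of counting, and Remark 4.4 explains the point.) Three observations shorten the proof.

- The growth of the proximity function under a barrier update can be bounded one coordinate at a time. This removes the $n$-dimensional extremal result [2, Theorem 3.2], the differential inequality it requires, and the inverse of the kernel function $\psi$.
- One tangent line to $\psi'$ shows that the default step stays in a region where $\psi''$ is at most the reciprocal of the step size. Taylor's theorem then replaces [3, Lemmas 4.2–4.8].
- The barrier part of $\psi'$ is a product of two monotone factors, and comparing them with their values at one fixed point bounds the step size from below. This removes the condition $2(\psi'')^2>\psi'\psi'''$ and the monotonicity result [3, Lemma 4.9].

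Several ingredients come from earlier work. The use of exponential convexity is due to [6, 7]. The default step size and the inequality in Lemma 4.1 are due to [2]. The statements of Lemmas 3.1 and 3.2, the argument for (3.5) and the quantity $L$ in (4.2) are found in [3]. Applying the usual descent inequality in a region where the gradient has at most doubled is also an idea in the theory of gradient methods; see Li *et al.* [5, Lemma 3.3 and Remark 3.4]. We prove every estimate that we use.

Section 2 describes the algorithm. Section 3 treats the kernel function and the barrier update, and Section 4 treats the inner iterations and proves the theorem.

We write $\mathbf e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients, square roots and inequalities of vectors are understood componentwise.

## 2. Preliminaries

A triple $(x,y,s)$ is strictly feasible if $Ax=b$, $A^Ty+s=c$ and $x,s>0$. It is the $\mu$-centre, for $\mu>0$, if in addition $xs=\mu\mathbf e$. The distance from a strictly feasible triple to the $\mu$-centre is measured by

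$$\Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad v:=\sqrt{xs/\mu},$$

where $\psi$ is the kernel function (3.1) below. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2.1}$$

Put $d_x:=v\Delta x/x$, $d_s:=v\Delta s/s$ and $\sigma:=\|\nabla\Psi(v)\|$. The first two equations give $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Together with the third, this yields

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2.\tag{2.2}$$

A step of size $\alpha$ preserves the equality constraints and leads to

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)},\tag{2.3}$$

where the last formula applies when $x_+,s_+>0$.

**Primal-dual algorithm for LO**

> **Input:** $\tau\ge1$, $0<\theta<1$, $\epsilon>0$, and a strictly feasible $(x,y,s)$ with $\Psi(\sqrt{xs})\le\tau$.
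>
> Set $\mu:=1$.
>
> **while** $n\mu\ge\epsilon$ **do** (outer iteration)
>> $\mu:=(1-\theta)\mu$;
>>
>> **while** $\Psi(\sqrt{xs/\mu})>\tau$ **do** (inner iteration)
>>> solve (2.1) and choose a step size $\alpha$;
>>>
>>> $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.

The step size is the default value $\tilde\alpha$ in (4.1), or any other value that keeps $x,s$ positive and reduces $\Psi$ at least as much. In particular, exact line search is allowed. As in [3], complexity is measured by the number of inner iterations.

## 3. The kernel function

Fix $p,q\ge1$ and put $\kappa:=pq+q+2\ge4$. For $t>0$ let

$$g(t):=e^{q(1/t-1)},\qquad E(t):=e^{p(g(t)-1)},\qquad w(t):=g(t)/t^2.$$

These three functions are positive and decreasing, and each equals $1$ at $t=1$. The kernel function of [3] is

$$\psi(t):=\frac{t^2-1}2+\frac{E(t)-1}{pq}.\tag{3.1}$$

Since $E'=-pqEw$ and $w'=-w(qt^{-2}+2t^{-1})$, we have

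$$\psi'=t-Ew,\qquad \psi''=1+Ew\,(pqw+qt^{-2}+2t^{-1}).\tag{3.2}$$

Hence $\psi(1)=\psi'(1)=0$ and $\psi''(1)=\kappa+1$, and $\psi''$ is decreasing and greater than $1$. For $t\le1$ we have $t^{-1}\le t^{-2}\le w(t)$, so

$$\psi''(t)\le1+\kappa E(t)w(t)^2,\qquad 0<t\le1.\tag{3.3}$$

**LEMMA 3.1.** *The function $\psi$ satisfies:*

(i) $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$ *for* $t_1,t_2>0$;

(ii) $(t-1)^2\le2\psi(t)\le\psi'(t)^2$ *for* $t>0$;

(iii) $2\psi(t)\le(\kappa+1)(t-1)^2$ *for* $t\ge1$.

PROOF. The exponential of a convex function is convex. Thus $g(e^z)$, $E(e^z)$ and $\psi(e^z)$ are, in turn, convex in $z$, which proves (i). By Taylor's theorem, $2\psi(t)=\psi''(\xi)(t-1)^2$ for some $\xi$ between $1$ and $t$. This gives (iii) and the first half of (ii). Expanding about $t$ instead gives the second half:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.\qquad\square$$

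An update of $\mu$ multiplies $v$ by $\beta:=1/\sqrt{1-\theta}$. Following [3], we set

$$\bar\Psi_0:=\frac{2\tau+\theta\sqrt{8n\tau}+\theta n}{2(1-\theta)},\qquad \tilde\Psi_0:=\frac{(pq+q+3)(\theta\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}.\tag{3.4}$$

**LEMMA 3.2.** *If $\Psi(v)\le\tau$, then $\Psi(\beta v)\le\min\{\bar\Psi_0,\tilde\Psi_0\}$.*

PROOF. Let $a_i:=\sqrt{2\psi(v_i)}$, so that $v_i\le1+a_i$ by Lemma 3.1(ii). Since $E$ is decreasing,

$$2\psi(\beta v_i)\le a_i^2+(\beta^2-1)(1+a_i)^2=\beta^2(a_i^2+2\theta a_i+\theta).\tag{3.5}$$

We also have

$$2\psi(\beta v_i)\le(\kappa+1)\beta^2(a_i+\theta)^2.\tag{3.6}$$

Indeed, if $\beta v_i\le1$, then the left-hand side is at most $a_i^2$, because $\psi$ decreases on $(0,1]$. Otherwise $0<\beta v_i-1=\beta(v_i-\sqrt{1-\theta})\le\beta(a_i+\theta)$, and Lemma 3.1(iii) applies.

Now sum (3.5) and (3.6) over $i$, using $\sum a_i^2\le2\tau$ and its consequence $\sum a_i\le\sqrt{2n\tau}$. The right-hand sides sum to at most $2\bar\Psi_0$ and $2\tilde\Psi_0$, respectively. $\square$

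## 4. Complexity analysis

Consider an inner iteration, so that $\sigma>0$. On $(0,1]$ the derivative $\psi'$ increases from $-\infty$ to $0$. We may therefore define $r\in(0,1)$ and the default step size $\tilde\alpha$ by

$$\psi'(r)=-2\sigma,\qquad\tilde\alpha:=1/\psi''(r).\tag{4.1}$$

This is the step size of [3, (4.6)], where $\sigma$ is written as $2\delta$ and $r$ as $\rho(2\delta)$.

**LEMMA 4.1.** *If $0<\alpha\le\tilde\alpha$, then $x_+,s_+>0$ and $\Psi(v_+)\le\Psi(v)-\alpha\sigma^2/4$.*

PROOF. The function $\psi'$ is concave, so it lies below its tangent at $r$. Hence, for every $i$,

$$-\sigma\le\psi'(v_i)\le-2\sigma+(v_i-r)/\tilde\alpha,$$

which gives $v_i\ge r+\tilde\alpha\sigma$. Let $d$ be $d_x$ or $d_s$. Since $\|d\|\le\sigma$, the segment from $v$ to $v+\alpha d$ lies in $[r,\infty)^n$. In particular, $x_+,s_+>0$. On $[r,\infty)$ we have $\psi''\le1/\alpha$, so Taylor's theorem gives

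$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac12\alpha\|d\|^2.$$

Average over the two choices of $d$. By (2.3), Lemma 3.1(i) and (2.2),

$$\Psi(v_+)\le\Psi(v)-\tfrac12\alpha\sigma^2+\tfrac14\alpha\sigma^2.\qquad\square$$

For $B>0$ define

$$L:=1+p^{-1}\log(1+2\sqrt{2B}),\qquad M:=L(1+q^{-1}\log L)^2(pq+q+2).\tag{4.2}$$

The corresponding constant in [3, (4.12)] is

$$N(B,p,q):=L(1+q^{-1}\log L)^4(pqL+q+2).$$

Since $L\ge1$, we have $M\le N(B,p,q)$.

**LEMMA 4.2.** *If $1\le\Psi(v)\le B$ and $u:=\sqrt{2\Psi(v)}$, then $\tilde\alpha\sigma^2\ge u/(3M)$.*

PROOF. Lemma 3.1(ii) gives $\sigma\ge u\ge\sqrt2$. By (3.2) and (4.1),

$$E(r)w(r)=2\sigma+r\le2\sigma+1.\tag{4.3}$$

Let $t_0:=1/(1+q^{-1}\log L)\le1$. Then $g(t_0)=L$, so $\kappa w(t_0)=M$ and $E(t_0)=2\sqrt{2B}+1\ge2u+1$.

If $r\ge t_0$, then $w(r)\le w(t_0)$. If $r<t_0$, then $E(r)\ge2u+1$, and (4.3) gives $w(r)\le(2\sigma+1)/(2u+1)\le\sigma/u$. Both $w(t_0)$ and $\sigma/u$ are at least $1$, so in either case $w(r)\le w(t_0)\sigma/u$.

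Using (3.3), (4.3), $\kappa w(r)\ge4$ and $\sigma>5/4$, we conclude that

$$\frac1{\tilde\alpha}\le1+\kappa w(r)(2\sigma+1)\le\kappa w(r)\Bigl(2\sigma+\frac54\Bigr)\le3\sigma\kappa w(r)\le\frac{3M\sigma^2}u.\qquad\square$$

We can now prove the main result. The choices $B=\bar\Psi_0$ and $B=\tilde\Psi_0$ give the large-update and small-update parts of [3, Theorem 4.13].

**THEOREM 4.3.** *Let $p,q\ge1$, $0<\theta<1$, $\tau\ge1$ and $0<\epsilon<n$. Let $B$ be either number in* (3.4), *and define $M$ by* (4.2). *The algorithm of Section* 2 *stops at a strictly feasible point with $n\mu<\epsilon$ and $\Psi(v)\le\tau$ after at most*

$$17M\sqrt B\,\Bigl\lceil\frac1\theta\log\frac n\epsilon\Bigr\rceil\tag{4.4}$$

*inner iterations. The number of inner iterations performed before $n\mu<\epsilon$ first holds is at most*

$$\Bigl\lceil\frac{20}\theta N(B,p,q)\sqrt B\,\log\frac n\epsilon\Bigr\rceil.\tag{4.5}$$

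*If $\log(n/\epsilon)\ge6\theta$, then* (4.5) *also bounds the number of inner iterations in the whole run.*

PROOF. By Lemma 3.2, each inner loop starts with $\Psi(v)\le B$. Suppose that $\tau<\Psi(v)\le B$, and let $u$ and $u_+$ be the values of $\sqrt{2\Psi}$ before and after the next step. Lemmas 4.1 and 4.2 show that the new point is strictly feasible and that

$$u_+^2\le u^2-\frac{\tilde\alpha\sigma^2}2\le u^2-\frac u{6M}\le\Bigl(u-\frac1{12M}\Bigr)^2.$$

Since $u>\sqrt2>1/(12M)$, it follows that $u_+\le u-1/(12M)$. In particular, the bound $\Psi\le B$ persists. The nonnegative quantity $\sqrt{2\Psi}$ starts at no more than $\sqrt{2B}$ and loses at least $1/(12M)$ at each step. The loop therefore ends within $12M\sqrt{2B}\le17M\sqrt B$ steps.

Put $z:=\theta^{-1}\log(n/\epsilon)>0$. After $j\ge1$ updates we have $n\mu=n(1-\theta)^j<ne^{-\theta j}$. Hence there are at most $\lceil z\rceil$ outer iterations, which proves (4.4). At most $\lceil z\rceil-1<z$ inner loops precede the last update, and $M\le N(B,p,q)$, which proves (4.5). Finally, if $z\ge6$, then $17\lceil z\rceil\le17(z+1)\le20z$, so (4.4) does not exceed (4.5). $\square$

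REMARK 4.4. Expression (4.5) is the bound printed in [3]. For the whole run, the proof given there yields $20N(B,p,q)\sqrt B\,\lceil z\rceil$, and (4.4) improves on this for every $\epsilon\in(0,n)$.

If the last inner loop is counted, the ceiling cannot be moved outside the product without a restriction on $\epsilon$. To see this, take $m=n=1$, $A=b=c=1$, $(x,y,s)=(1,0,1)$, $\tau=1$ and $\theta=8/9$. After the first update we have $v=3$, $d_x=0$, $d_s>-3$ and $\tilde\alpha\le1/5$. The default step gives $v_+^2>7$, so $\Psi(v_+)>2$ and a second step is needed. However, (4.5) equals $1$ when $\epsilon$ is sufficiently close to $1$.

REMARK 4.5. Let $\epsilon\le n/2$ and $n\to\infty$. For a large-update method, fix $\theta$ and take $1\le\tau=\mathcal O(n)$, $q=1$ and $p=\log(1+2\sqrt{2n})$. With $B=\bar\Psi_0=\mathcal O(n)$ we get $L=\mathcal O(1)$ and $M=\mathcal O(\log n)$, so (4.4) is

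$$\mathcal O(\sqrt n\log n\log(n/\epsilon)).$$

For a small-update method, take $\theta=\Theta(1/\sqrt n)$, $1\le\tau=\mathcal O(1)$ and $p=q=1$. With $B=\tilde\Psi_0=\mathcal O(1)$ we get $M=\mathcal O(1)$, so (4.4) is

$$\mathcal O(\sqrt n\log(n/\epsilon)).$$

## 5. Concluding remarks

The iteration bounds of Cho *et al.* [3] reduce to two facts about $\sqrt{2\Psi}$: it is at most $\sqrt{2B}$ after a barrier update, and each inner iteration lowers it by at least $1/(12M)$. By Lemmas 4.1 and 4.2, the same decrease is achieved by the explicit step size $\sqrt{2\Psi(v)}/(3M\sigma^2)$. Theorem 4.3 therefore also holds for this step size, which does not require solving (4.1).

The proof of Lemma 4.1 uses only the exponential convexity of $\psi$, the fact that $\psi''$ is positive and decreasing, and the existence of $r$. It may therefore shorten the analysis for other kernel functions as well. We have not examined extensions to semidefinite optimization or complementarity problems.
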